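# Adversarial discrepancy controls transport distance between neurally generated domains

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adversarial robustness; Unsupervised domain adaptation; Adversarial discrepancy; Wasserstein distance

## Abstract

Shi and Liu introduced the adversarial discrepancy (AD) to align two domains under attack. We ask what a small AD says about the domains themselves. Under cryptographic assumptions, a small *clean* discrepancy does not imply that two domains are close, even if both come from small neural generators. We prove that a small AD does, provided the attack is maximized exactly.

Suppose both domains lie in the unit cube and are produced from random bits by arbitrary ReLU networks. Then the AD of 1-Lipschitz networks of nearly the generators' size is polynomially equivalent to the Wasserstein distance, down to any prescribed accuracy. This holds for every $\ell_r$ attack of radius $\varepsilon\in(0,1]$, with a loss linear in $1/\varepsilon$.

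If only the source is generated, we bound the squared total variation between the smoothed domains by AD, times a nearly linear dimension factor, plus the entropy that the target has lost. The entropy term is sharp, and the discriminator size is optimal up to logarithms. Under Rudich's super-bit conjecture, so is the dimension factor.

## 1. Introduction

Unsupervised domain adaptation (UDA) learns from a labeled source domain and an unlabeled target domain. The usual approach makes the two domains indistinguishable to a class of networks [2–4]. Shi and Liu [1] found that this transfers adversarial robustness poorly. For adversarially robust UDA (ARUDA) they proposed the adversarial discrepancy, which evaluates the discriminator at a worst-case perturbation of its input. They proved that AD is a pseudometric, that it can be estimated from samples, and that it controls the adversarial target error within the hypothesis class. Their feature plots suggest something stronger: minimizing AD brings the domains together where minimizing the clean discrepancy does not.

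There is a well-known obstacle to any theorem of this kind. A discriminator class small enough to generalize cannot tell a distribution from a moderately large sample of it [6]. One may hope to escape by assuming that the domains come from generators smaller than the discriminator. This works for suitably regular invertible or injective generators [8]. For general generators it fails under standard cryptographic assumptions, because a small network can produce pseudorandom output [9].

We show that adding the attack removes this obstacle. Let $W$ be the Wasserstein distance in $\ell_\infty$. For any two ReLU generators with outputs in $[0,1]^d$, 1-Lipschitz discriminators of nearly the same size satisfy

$$\varepsilon\left(\frac{W(P,Q)}{2d}\right)^{C}\le disc_{adv}(P,Q)\le 2\,W(P,Q)\qquad\text{whenever } W(P,Q)\ge\alpha .$$

Here $C$ is an absolute constant, and $\alpha$ enters the discriminator size only through logarithms.

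The reason is that a perturbation can carry information. A discriminator may be unable to invert a generator, but it can read an index from the low-order digits of its input and check the corresponding generated point. Maximizing over the attack then searches an exponentially large sample of the domain. Combining such searches over all sample sizes yields the log-likelihood.

**Contributions.**

- For a generated source and an arbitrary target, we show that a sufficiently small AD forces the smoothed domains to be close unless the target has lost entropy (Theorem 4.2).
- For two generated domains, we prove the equivalence above (Theorem 4.4).
- We derive a finite-sample transfer bound for classifiers of any size (Corollary 4.7). We also show that the objective of [1] aligns generated domains in feature space, if the feature map is very stable under attack but not locally degenerate (Theorem 5.1).
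- We show that the entropy term, the discriminator size and, conditionally, the dimension factor are necessary (Section 6).

Like the theory in [1], these results concern exact suprema. They do not give an efficient algorithm, and Example 4.1 shows that efficient attacks would not suffice.

## 2. Related work

**Unsupervised domain adaptation.** Discrepancy bounds go back to [2,3]. Deng et al. [5] and Shi and Liu [1] define adversarial discrepancies and bound the associated Rademacher complexities. Our question is the converse one of bounding AD from below. Optimal transport is known to characterize the best adversarial risk over *all* classifiers [22], whereas we work with small networks.

**Discriminative power of neural distances.** Arora et al. [6] identify the conflict between generalization and discrimination. Zhang et al. [7] and Bai, Ma and Risteski [8] obtain discrimination when the class contains approximate log-density ratios. The work [8] is the closest to ours. It calls a two-sided comparison with $W$ *restricted approximability*, and proves versions of it for invertible and injective generators. Chen et al. [9] refute it for general ReLU generators and clean polynomial-size discriminators, assuming local pseudorandom generators. We keep the log-likelihood strategy of [7,8], but need no invertibility, injectivity or smoothness. Minimum-distance estimation [10] already gives polynomial sample complexity for small families of distributions, using tests tailored to the family. Our point is that ordinary small networks under attack supply such tests.

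**Nondeterministic tests.** Optimizing a ReLU network over its input is NP-hard [16], and we use this expressiveness constructively. The idea that a witness can certify a lower bound on the probability of a sampled point is due to Goldwasser and Sipser [11]. It is central to the complexity theory of entropy and statistical distance [12]. We also borrow limited independence [15], the series $-\ln p=\sum_M(1-p)^M/M$ from entropy estimation [21], and bit extraction with tent maps [17,18,24]. What is new here is the realization of such tests by a norm-bounded attack, with no auxiliary coordinates, nearly linear size and polynomial Lipschitz constant, and the resulting inequalities for AD.

## 3. Preliminaries

Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change between statements. Lipschitz constants and $\mathrm{dist}$ refer to the $\ell_\infty$ norm.

### 3.1. Domains and networks

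The input space is $\mathbb R^d$. The source and target distributions $P,Q$ are supported in $[0,1]^d$ and have labeling functions $f_P,f_Q$. We write $\widehat P,\widehat Q$ for the empirical distributions of $m$ independent samples from each.

A *network* is a directed acyclic graph with distinct designated output nodes. Each non-input node computes an affine function of its predecessors, optionally followed by a ReLU. Weights and biases lie in $[-2,2]$, and the *size* is the number of nodes plus edges. Binary maxima and minima, absolute values, Boolean gates and $\mathrm{clip}(t)=\min\{1,\max\{0,t\}\}$ have size $O(1)$. Multiplication by a constant $A$ has size $O(\ln(2+|A|))$.

Let $H_S$ be the class of functions $\mathbb R^d\to[0,1]$ computed by networks of size at most $S$. Let $H_S^{\rm Lip}$ consist of its 1-Lipschitz members.

**Definition 3.1 (Generated domain).** A distribution is *$(s,k)$-generated* if it is the law of $G(z)$, where $z$ is uniform on $\{0,1\}^k$, $k\ge1$, and $G$ is a network of size at most $s$ that maps $\{0,1\}^k$ into $[0,1]^d$.

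Since networks simulate Boolean circuits, this includes every efficient sampler with outputs in the cube.

### 3.2. Adversarial error and discrepancy

Fix $r\in[1,\infty]$ and $\varepsilon\in(0,1]$. Let $B_r$ be the closed unit $\ell_r$ ball, $N(x)=x+\varepsilon B_r$, and $h^\varepsilon(x)=\max_{a\in N(x)}h(a)$. With the absolute loss, the AD of [1] is

$$disc^H_{adv}(P,Q)=\sup_{h,h'\in H}\Big|\mathbb E_{P}\max_{a\in N(x)}|h(a)-h'(x)|-\mathbb E_{Q}\max_{a\in N(x)}|h(a)-h'(x)|\Big|.$$

The clean discrepancy $disc^H$ is obtained by taking $N(x)=\{x\}$. All our classes are nonnegative and contain $0$, so

$$|\mathbb E_Ph^\varepsilon-\mathbb E_Qh^\varepsilon|\le disc^H_{adv}(P,Q)\qquad(h\in H).\tag{1}$$

For a Borel classifier $c$, let $\mathrm{err}^\rho_P(c)$ be the probability over $x\sim P$ that $c(a)\ne f_P(x)$ for some $a\in x+\rho B_r$.

### 3.3. Smoothed distance and entropy

Let $W(P,Q)=\inf\mathbb E\|X-X'\|_\infty$, where the infimum is over couplings of $P$ and $Q$.

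For a ball $B=\rho B_r$, let $\nu$ be Lebesgue measure divided by $\mathrm{vol}(B)$. Put $p(w)=P(w+B)$ and $q(w)=Q(w+B)$. These are the $\nu$-densities of the two domains after adding noise uniform on $B$. Define

$$\Delta_B(P,Q)=\frac12\int|p-q|\,d\nu,\qquad \mathrm{Ent}_B(P)=-\int p\ln p\,d\nu .$$

Let $\Omega=(\operatorname{supp}P\cup\operatorname{supp}Q)+B$ and $V_B=\nu(\Omega)$. Since $[0,1]^d\subseteq dB_r$,

$$1\le V_B\le(1+d/\rho)^d,\qquad\text{and } V_B\le2^{k+1}\text{ if both domains are }(s,k)\text{-generated}.\tag{2}$$

Couple the two noisy points maximally, and draw each clean point conditionally on its noisy version. This gives a coupling of $P$ and $Q$ with

$$\Pr\big[\|X-X'\|_r>2\rho\big]\le\Delta_B(P,Q),\qquad\text{hence}\quad W(P,Q)\le2\rho+\Delta_B(P,Q).\tag{3}$$

## 4. Theoretical analysis for ARUDA

All proofs are in Appendix A. We begin with an example, in the spirit of [9,23], in which clean alignment is essentially perfect and no robustness transfers.

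**Example 4.1 (Pseudorandom target).** Assume there is a polynomial-size generator $G:\{0,1\}^{d/2}\to\{0,1\}^d$ that is pseudorandom against polynomial-size circuits. Let $P$ be uniform on $\{0,1\}^d$, let $Q$ be the output law of $G$, and let $\varepsilon=1/4$. For every polynomial $S(d)$,

$$disc^{H_S}(P,Q)=d^{-\omega(1)},\qquad\text{although}\quad W(P,Q)\ge1-2^{-d/2}.$$

AD is also negligible if the maximizer is replaced by an attack computed by polynomial-size circuits. Yet some $[0,1]$-valued network $g$ of polynomial size has $\mathbb E_Pg^\varepsilon\le2^{-d/2}$ and $\mathbb E_Qg^\varepsilon=1$. If all labels are $0$, these are its adversarial source and target errors.

### 4.1. Lower bounds on adversarial discrepancy

Our first theorem assumes nothing about the target.

**Theorem 4.2 (Entropy inequality for AD).** *Let $P$ be $(s,k)$-generated, let $Q$ be any distribution on $[0,1]^d$, and let $\beta\in(0,1/2]$. Put $B=\varepsilon B_r$ and $\kappa=2+\ln(V_B/\beta)$. If*

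$$S\ge s+C(k+d)\ln^4\frac{kd}{\varepsilon\beta},$$

*then*

$$2\Delta_B(P,Q)^2\le\kappa\big(disc^{H_S}_{adv}(P,Q)+19\beta\big)+\mathrm{Ent}_B(P)-\mathrm{Ent}_B(Q).\tag{4}$$

*If in addition $Q$ is $(s,k)$-generated, or $\mathrm{Ent}_B(Q)\ge\mathrm{Ent}_B(P)$, then*

$$2\Delta_B(P,Q)^2\le\kappa\big(disc^{H_S}_{adv}(P,Q)+19\beta\big).\tag{5}$$

**Remark 4.3.** By (2), $\kappa\le2+d\ln(1+d/\varepsilon)+\ln(1/\beta)$. For two generated domains, also $\kappa\le3+k+\ln(1/\beta)$. The depth and Lipschitz constant of the generator play no role. Inequality (4) applies, for instance, when the source is a simulator and the target is real data.

The proof uses only (1). It therefore also covers discrepancies in which both hypotheses see the perturbed point, as in [5] and [1, Eq. (14)]. It holds as well for the 0–1 loss and the classifiers $\mathbb 1[h\ge1/2]$.

Theorem 4.2 compares the domains at the scale of the attack. The next theorem shows that a fixed attack radius detects differences at much smaller scales too.

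**Theorem 4.4 (Equivalence with Wasserstein distance).** *Let $P,Q$ be $(s,k)$-generated and let $\alpha\in(0,1/2]$. Let $H=H_S^{\rm Lip}$ with $S\ge s+C(k+d)\ln^4\frac{kd}{\varepsilon\alpha}$. Then $disc^H_{adv}(P,Q)\le2W(P,Q)$. If $W(P,Q)\ge\alpha$, then also*

$$disc^H_{adv}(P,Q)\ge\varepsilon\left(\frac{W(P,Q)}{2d}\right)^{C}.$$

**Remark 4.5.** We have not optimized the exponent, which is large. The theorem extends to $L$-Lipschitz networks with latent variables uniform on $[0,1]^{k_0}$, $L\ge1$. Truncating each latent coordinate to $\lceil\log_2(L/\tau)\rceil$ bits changes $W(P,Q)$ by at most $2\tau$ and AD by at most $4\tau$. It suffices to take $\tau=\varepsilon(\alpha/2d)^{C'}$ for a large constant $C'$, to set $k=k_0\lceil\log_2(L/\tau)\rceil$, and to increase $s$ by $O(k)$.

### 4.2. Generalization error bounds

This discriminative power is compatible with polynomial sample complexity.

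**Proposition 4.6 (Estimation).** *For any $P,Q$ on $[0,1]^d$, with probability at least $1-\eta$, every subclass $H\subseteq H_S$ satisfies*

$$\big|disc^H_{adv}(\widehat P,\widehat Q)-disc^H_{adv}(P,Q)\big|\le\mathcal E_m(S):=C\sqrt{\frac{S^2+S\ln m+\ln(2/\eta)}{m}}.$$

**Corollary 4.7 (Robustness transfer for all classifiers).** *Assume the hypotheses of (5). Let $\lambda_0$ be the probability over $x\sim P$ that some $x'\in\operatorname{supp}Q$ has $\|x-x'\|_r\le2\varepsilon$ and $f_Q(x')\ne f_P(x)$. With probability at least $1-\eta$, every Borel classifier $c$ and every $\rho\ge0$ satisfy*

$$\mathrm{err}_Q^{\rho}(c)\le \mathrm{err}_P^{\rho+2\varepsilon}(c)+\lambda_0+\sqrt{\frac\kappa2\Big(disc^{H_S}_{adv}(\widehat P,\widehat Q)+\mathcal E_m(S)+19\beta\Big)}.$$

**Remark 4.8.** In [1, Theorem 4.5], the classifier must belong to the class that defines AD, and the bound contains the best joint error of that class. Here the classifier is arbitrary, and the number of unlabeled samples does not depend on it. The term $\lambda_0$ vanishes if differently labeled points are more than $2\varepsilon$ apart. The costs are the square root, the factor $\kappa$ and the larger source radius.

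## 5. Feature alignment

The objective in [1, Eq. (13)] trains a feature map $\psi$ to reduce the empirical AD of $H_\psi=\{h\circ\psi\}$. The attack acts on the input, and the discriminator $h$ sees only the features. We let $h$ range over the class $H_S$ on the feature space $\mathbb R^{d'}$.

Fix $\beta,\rho,\gamma\in(0,1/2]$. Call a network $\psi:\mathbb R^d\to[0,1]^{d'}$ of size at most $s$ *admissible* if, with probability at least $1-\beta$ under each domain, the set $\psi(N(x))$

- has $\ell_\infty$-diameter at most $\beta^2\rho/d'$, and
- contains an $\ell_\infty$-ball of radius $\gamma$.

The first condition is a strong robustness requirement. The second excludes locally degenerate features, and $\gamma$ enters only through a logarithm.

**Theorem 5.1.** *Let $P,Q$ be $(s,k)$-generated, $\kappa=3+k+\ln(1/\beta)$, and $S\ge2s+C(k+d')\ln^4\frac{kd'}{\beta\rho\gamma}$. With probability at least $1-\eta$, for every admissible $\psi$, the feature distributions satisfy*

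$$W(\psi_\#P,\psi_\#Q)\le2\rho+\sqrt{\frac\kappa2\Big(disc^{H_\psi}_{adv}(\widehat P,\widehat Q)+\mathcal E_m(2S)+23\beta\Big)}.$$

The bound is uniform in $\psi$, so it applies to a learned admissible map. If the attack acts on the features directly, admissibility is unnecessary: the feature distributions are $(2s,k)$-generated, and Theorems 4.2 and 4.4 apply to them.

## 6. Tightness

In this section $\varepsilon=1/4$ and $B=\varepsilon B_r$. For distributions on $\{0,1\}^d$, $\Delta_B$ is then total variation and $\mathrm{Ent}_B$ is Shannon entropy. We take $\beta=d^{-2}$, so that $\kappa=O(d)$. The first result refines the sampling argument of [6].

**Theorem 6.1.** *Let $S\ge d\ge2$ and $\alpha\in(0,1]$, and let $P$ be uniform on $\{0,1\}^d$. Some $Q$ on $\{0,1\}^d$ satisfies*

$$disc^{H_S}_{adv}(P,Q)\le CS2^{-d/2},\qquad\Delta_B(P,Q)=\frac\alpha2,\qquad \mathrm{Ent}_B(P)-\mathrm{Ent}_B(Q)=\frac{\alpha^2}2+O(\alpha^4).$$

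*For $\alpha=1$, both domains are $(s,d)$-generated with $s=\Theta(2^{d/2})$.*

For polynomial $S$, the first term on the right of (4) tends to zero. Letting $\alpha\to0$ shows that the entropy difference cannot be multiplied by any constant below one. The case $\alpha=1$ shows that (5) fails for discriminators of size $o(s/\ln s)$.

Rudich's *super-bit conjecture* [13] (see also [14]) asserts that there are polynomial-size maps $\sigma_n:\{0,1\}^n\to\{0,1\}^{n+1}$ and a constant $c>0$ with the following property. For large $n$, every nondeterministic circuit $\mathcal C$ of size at most $2^{n^c}$ satisfies

$$\Pr[\mathcal C(U_{n+1})=1]-\Pr[\mathcal C(\sigma_n(U_n))=1]\le2^{-n^c},\tag{6}$$

where $U_n$ is uniform on $\{0,1\}^n$.

**Theorem 6.2.** *Assume the super-bit conjecture and let $r=\infty$. There are $(\mathrm{poly}(d),2d)$-generated domains on $\{0,1\}^d$ such that, for every polynomial $S$ and all large $d$,*

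$$\Delta_B(P,Q)\ge1-\frac2d,\qquad disc^{H_S}_{adv}(P,Q)\le\frac{\mathrm{polylog}(d)}d.$$

Under this conjecture, the factor $\kappa$ in (5) is thus optimal up to logarithms, even with discriminators of any polynomial size.

## 7. Construction of the discriminators

The lower bounds on AD rest on three lemmas. The first shows that a tiny perturbation lets a small network compute the distance to an exponentially large set.

**Lemma 7.1 (Distance under attack).** *Let $\Phi$ be a network of size $s'$ with $Y=\Phi(\{0,1\}^n)\subseteq[0,1]^d$. Let $\gamma\in(0,1/2]$ and $b=\lceil n/d\rceil$. There is a network $D:\mathbb R^d\to[0,1]$ of size $s'+O(n+d\ln(1/\gamma))$ such that:*

*(i) $D(a)\ge\min\{1,\mathrm{dist}(a,Y)\}$ for every $a$;*

*(ii) for every $w\in[-4,4]^d$, some $a$ has $\|a-w\|_\infty\le\gamma$ and $D(a)\le\mathrm{dist}(w,Y)+\gamma$;*

*(iii) $D$ is $(6\cdot4^b/\gamma)$-Lipschitz.*

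The second lemma shows that $Y$ can imitate an independent sample of size $M$, even for exponentially large $M$. Write $F_M(t)=1-(1-t)^M$.

**Lemma 7.2 (Pseudo-samples).** *Let $P$ be $(s,k)$-generated, $\beta\in(0,1/2]$, $J\ge2$ and $n=\lceil\log_2J\rceil$. For each $1\le M\le J$ there is a random network $\Phi$, drawn from a finite set, of size*

$$s+O\big((k+n)\ln^2(k+n)\ln(1/\beta)\big),$$

*such that $Y_M=\Phi(\{0,1\}^n)\subseteq[0,1]^d$ and, for every set $A$,*

$$\big|\Pr[Y_M\cap A\ne\emptyset]-F_M(P(A))\big|\le\beta.$$

We call the possible values of $Y_1,\dots,Y_J$ *pseudo-samples*. The third lemma says that their neighborhoods form a sufficient family of tests.

**Lemma 7.3 (Covering tests).** *Let $P$ be $(s,k)$-generated and $Q$ arbitrary. Let $B=\rho B_r$, $\beta\in(0,1/2]$, $\theta=\beta/d$, $J=\lceil V_B/\beta\rceil$ and $\Gamma\ge0$. Suppose that for every pseudo-sample $Y$ there is a measurable $\varphi_Y:\mathbb R^d\to[0,1]$ that equals $1$ on $Y+(1-\theta)B$, vanishes outside $Y+(1+\theta)B$, and satisfies*

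$$\mathbb E_P\,\varphi_Y(x+\xi)-\mathbb E_Q\,\varphi_Y(x+\xi)\le\Gamma\qquad\text{for all }\xi\in B.$$

*Then, with $\kappa=2+\ln(V_B/\beta)$,*

$$2\Delta_B(P,Q)^2\le\kappa(\Gamma+19\beta)+\mathrm{Ent}_B(P)-\mathrm{Ent}_B(Q).$$

The attack transmits only an index into the pseudo-sample, rather than a latent vector. By (2), this takes logarithmically many bits per coordinate, however large $k$ is. That is why the Lipschitz constant stays polynomial.

## 8. Conclusion

On generated domains, the exact adversarial discrepancy can be estimated from polynomially many samples and controls transport distance. If pseudorandom generators exist, clean polynomial-size discriminators cannot do this. We do not know whether the square in (5) is necessary when both domains are generated, or what the best exponent in Theorem 4.4 is.

## Appendix A. Proofs

### A.1. Proof of Lemma 7.1

Let $T(v)=1-|2v-1|$. Its $j$-th iterate $T^j$ maps each dyadic subinterval of $[0,1]$ of length $2^{-j}$ onto $[0,1]$. In particular, $T^2$ maps both $I_0=[0,1/4]$ and $I_1=[3/4,1]$ onto $[0,1]$. Backward induction gives the following coding fact:

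$$\text{for any bits }z_0,\dots,z_{b-1},\text{ some }v\in[0,1]\text{ has }T^{2l}(v)\in I_{z_l}\text{ for all }l<b.\tag{A.1}$$

Put $j_0=\lceil\log_2(8/\gamma)\rceil$. For $1\le i\le d$ and $0\le l<b$, define

$$v_{i,l}(a)=T^{j_0+2l}\Big(\mathrm{clip}\frac{a_i+4}8\Big),\qquad z_{i,l}(a)=\mathrm{clip}(3v_{i,l}(a)-1).$$

Let $z(a)$ list the first $n$ of the numbers $z_{i,l}(a)$, and set

$$\pi(a)=\min_{i,l}\big(12\,|v_{i,l}(a)-\tfrac12|-2\big),\qquad D(a)=\min\Big\{1,\max\big\{1-\pi(a),\ \|a-\Phi(z(a))\|_\infty\big\}\Big\}.$$

This uses one copy of $\Phi$ and $O(d(j_0+b))$ further nodes and edges.

(i) If $\pi(a)\le0$, then $D(a)=1$. Otherwise every $v_{i,l}(a)$ lies outside $[1/3,2/3]$. Then $z(a)$ is Boolean and $\Phi(z(a))\in Y$.

(ii) Let $\Phi(z)$ be a point of $Y$ nearest to $w$, and pad $z$ to $db$ bits. For each $i$, use (A.1) to choose a number $v$ coding the bits assigned to coordinate $i$. A dyadic interval of length $2^{-j_0}$ containing $(w_i+4)/8$ contains a $T^{j_0}$-preimage of $v$. Let $(a_i+4)/8$ be that preimage. Then $\|a-w\|_\infty\le\gamma$, $z(a)=z$ and $\pi(a)\ge1$. Hence $D(a)\le\|a-\Phi(z)\|_\infty\le\mathrm{dist}(w,Y)+\gamma$.

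(iii) The function $\pi$ has Lipschitz constant at most $12\cdot2^{j_0+2b-2}/8\le6\cdot4^b/\gamma$. On the open set $\{D<1\}$ we have $\pi>0$, so $z(a)$ is locally constant. Thus $D$ has the claimed constant locally on that set. Since $D$ is continuous, piecewise affine and equal to $1$ elsewhere, the constant is global. ∎

### A.2. Proof of Lemma 7.2

We use two classical facts. The polynomial $X^{2\cdot3^l}+X^{3^l}+1$ is irreducible over $\mathbb F_2$ for every $l\ge0$ [20]. Polynomials of degree below $u$ over $\mathbb F_2$ can be multiplied with $O(u\ln^2u)$ Boolean gates [19].

Let $u$ be the least number of the form $2\cdot3^l$ with $u\ge\max\{k,n\}$, so that $u\le3\max\{k,n\}$. Reduction modulo a trinomial takes $O(u)$ gates. Hence multiplication in $\mathbb F_{2^u}$ takes $O(u\ln^2u)$ gates.

Put $t=\lceil6\ln(4/\beta)\rceil$, and let $f$ be a uniformly random polynomial of degree below $t$ over $\mathbb F_{2^u}$. The network $\Phi$ reads its input as an integer $j$ and replaces it by $0$ if $j\ge M$. It views the bits of $j$ as a field element, computes $f(j)$ by Horner's rule, and applies the generator of $P$ to the first $k$ bits. The size is as claimed. By polynomial interpolation, $\Phi(0),\dots,\Phi(M-1)$ are $t$-wise independent with law $P$.

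Let $p=P(A)$, and first suppose $Mp\le t/6$. By the Bonferroni inequalities, both $\Pr[Y_M\cap A\ne\emptyset]$ and $F_M(p)$ lie between the partial sums of $\sum_{i\ge1}(-1)^{i-1}\binom Mip^i$ of orders $t-1$ and $t$. They therefore differ by at most $\binom Mtp^t\le(eMp/t)^t\le2^{-t}\le\beta$.

If $Mp>t/6$, apply this estimate to the first $M'=\lfloor t/(6p)\rfloor$ points. Since $M'p>t/6-1$, both quantities are at least

$$F_{M'}(p)-2^{-t}\ge1-e^{1-t/6}-2^{-t}\ge1-4e^{-t/6}\ge1-\beta.$$

Both are also at most $1$. ∎

### A.3. Proof of Lemma 7.3

Integrals without a stated measure are with respect to $\nu$. Put $p_\pm(w)=P(w+(1\pm\theta)B)$. Then $p_-\le p\le p_+$, and Fubini's theorem gives

$$\int p_-=(1-\theta)^d\ge1-\beta,\qquad\int p_+=(1+\theta)^d\le1+2\beta.$$

**Step 1: the tests add up to a log-likelihood.** Let $\bar\varphi_M(w)=\mathbb E\,\varphi_{Y_M}(w)$. By Lemma 7.2,

$$F_M(p_-)-\beta\le\bar\varphi_M\le F_M(p_+)+\beta.$$

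Averaging the hypothesis over $Y_M$ and over uniform $\xi\in B$ gives $\int(p-q)\bar\varphi_M\le\Gamma$. Define

$$L=\sum_{M=1}^J\frac1M,\qquad\Psi=\sum_{M=1}^J\frac{\bar\varphi_M-1}M.$$

Then $1\le L\le\kappa$, $-L\le\Psi\le0$ and $\int(p-q)\Psi\le L\Gamma$.

For $t\in[0,1]$,

$$\ln t\le-\sum_{M=1}^J\frac{(1-t)^M}M=-\int_t^1\frac{1-(1-v)^J}{v}\,dv\le-\int_t^1\frac{dv}{v+1/J}\le\ln\Big(t+\frac1J\Big).$$

The first inequality truncates the series for $\ln t$. The second uses $(1-v)^J\le1/(1+Jv)$. Consequently,

$$\ln p_--\beta L\le\Psi\le\ln(p_++1/J)+\beta L.\tag{A.2}$$

**Step 2: the source average.** The derivative of $t\ln t$ is at most $1$ on $(0,1]$. Hence $\int p_-\ln p_-\ge-\mathrm{Ent}_B(P)-\beta$. Using (A.2) and $\Psi\ge-L$,

$$\int p\Psi=\int p_-\Psi+\int(p-p_-)\Psi\ge-\mathrm{Ent}_B(P)-\beta-2\beta L.$$

**Step 3: the target average.** Let $\tilde p=(p_++1/J)\mathbb 1_\Omega$ and $Z=\int\tilde p$. Both $p$ and $q$ vanish outside $\Omega$. Also $\tilde p\ge p$ and $1\le Z\le1+3\beta$. By (A.2) and Step 2,

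$$\int q\ln\tilde p\ge\int q\Psi-\beta L\ge-\mathrm{Ent}_B(P)-L\Gamma-\beta-3\beta L.$$

Since $\ln Z\le3\beta$, it follows that

$$\mathrm{KL}(q\,\|\,\tilde p/Z)\le \mathrm{Ent}_B(P)-\mathrm{Ent}_B(Q)+L\Gamma+4\beta+3\beta L.$$

Let $\Delta'$ be the total variation between $q$ and $\tilde p/Z$. Pinsker's inequality bounds $2\Delta'^2$ by this divergence. Since $\tilde p\ge p$, the total variation between $p$ and $\tilde p/Z$ is at most $1-1/Z\le3\beta$. Thus $\Delta_B\le\Delta'+3\beta$. As both $\Delta_B$ and $\Delta'$ are at most $1$, we get $2\Delta_B^2\le2\Delta'^2+12\beta$. The claim follows from $16\beta+3\beta L\le19\beta L$ and $L\le\kappa$. ∎

### A.4. Proof of Theorem 4.2

We apply Lemma 7.3 with $B=\varepsilon B_r$. For a pseudo-sample $Y$, take $D$ from Lemma 7.1 with $\gamma=\theta\varepsilon/(2d)$. Set

$$g=\mathrm{clip}(2-D/\gamma),\qquad\varphi_Y=g^\varepsilon.\tag{A.3}$$

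Suppose $\|w-y\|_r\le(1-\theta)\varepsilon$ for some $y\in Y$. Lemma 7.1(ii), applied at $y$, gives a point $a$ with $\|a-y\|_r\le d\gamma\le\theta\varepsilon$ and $g(a)=1$. Thus $a\in N(w)$ and $\varphi_Y(w)=1$.

Conversely, suppose $g(a)>0$ for some $a\in N(w)$. Then $D(a)<2\gamma\le1$. By Lemma 7.1(i), $a$ is within $\ell_r$-distance $2d\gamma=\theta\varepsilon$ of $Y$. Hence $w\in Y+(1+\theta)B$.

For $\xi\in B$, the network $h(a)=g(a+\xi)$ satisfies $h^\varepsilon(x)=\varphi_Y(x+\xi)$. To bound its size, write $\Lambda=\ln\frac{kd}{\varepsilon\beta}$. By (2), $n=\lceil\log_2J\rceil=O(d\Lambda)$. Each of $\ln(k+n)$, $\ln(1/\beta)$ and $\ln(1/\gamma)$ is $O(\Lambda)$. So $h$ has size $s+O((k+d)\Lambda^4)$ and belongs to $H_S$.

By (1), Lemma 7.3 applies with $\Gamma=disc^{H_S}_{adv}(P,Q)$. This proves (4), and also (5) when $\mathrm{Ent}_B(Q)\ge\mathrm{Ent}_B(P)$. If both domains are generated, exchange their roles and average the two inequalities. For the 0–1 loss, use $\varphi_Y=\mathbb 1[g^\varepsilon\ge1/2]$. ∎

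### A.5. Proof of Theorem 4.4

For 1-Lipschitz $h,h'$, the function $x\mapsto\max_{\delta\in\varepsilon B_r}|h(x+\delta)-h'(x)|$ is 2-Lipschitz. This gives the upper bound.

For the lower bound, write $W=W(P,Q)\in[\alpha,1]$ and set

$$A=2d/W\ge2,\qquad\rho=W/4,\qquad B=\rho B_\infty,\qquad\beta=A^{-13}.$$

By (3), $\Delta_B\ge W/2$. By (2), $\ln V_B\le d\ln(1+2A)\le A^2$. Hence $\kappa\le15A^2$ and $21\kappa\beta\le A^{-2}\le W^2/4$.

**Step 1: ramp tests.** Put $\omega=\beta\rho/d$ and $R(t)=\mathrm{clip}(1-(t-\rho)/\omega)$. For a pseudo-sample $Y$, let

$$\varphi_Y=R(\mathrm{dist}(\cdot,Y)),\qquad g=R\circ D,$$

where $D$ comes from Lemma 7.1 with a parameter $\gamma$ chosen below. The function $\varphi_Y$ is $1/\omega$-Lipschitz and takes the values $1$ and $0$ where Lemma 7.3 requires. Since $R$ is nonincreasing and $R(1)=0$, Lemma 7.1 gives

$$g\le\varphi_Y,\qquad\max_{\|a-w\|_\infty\le\gamma}g(a)\ge\varphi_Y(w)-\gamma/\omega\quad\text{for }w\in[-4,4]^d.\tag{A.4}$$

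**Step 2: a linear term confines the attack.** Let $\delta_0$ be a point of $\varepsilon B_r$ of largest Euclidean norm. Every $\delta\in\varepsilon B_r$ then satisfies

$$\chi(\delta):=\langle\delta_0,\delta_0-\delta\rangle\ge\tfrac12\|\delta-\delta_0\|_2^2.$$

Put $\mu=1/(\beta\omega^2)$, $\zeta=\beta/(4\mu d)$ and $\gamma=\zeta\varepsilon/d$, and define

$$\tilde g(w)=\max_{\delta\in\varepsilon B_r}\big[g(w+\delta-\delta_0)-\mu\chi(\delta)\big].$$

We claim that $|\tilde g-\varphi_Y|\le\beta$ on $[-1,2]^d$. With $t=\|\delta-\delta_0\|_2$, the bracket is at most

$$\varphi_Y(w)+t/\omega-\mu t^2/2\le\varphi_Y(w)+\beta/2.$$

For the other direction, apply (A.4) at $w-\zeta\delta_0$ to obtain a point $a$, and put $\delta=a-w+\delta_0$. Then $\|\delta\|_r\le(1-\zeta)\varepsilon+d\gamma=\varepsilon$. Moreover,

$$g(a)\ge\varphi_Y(w)-2\zeta/\omega,\qquad\chi(\delta)\le\|\delta_0\|_1\|w-a\|_\infty\le2d\zeta.$$

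Since $1/\omega\le\mu d$, we get $\tilde g(w)\ge\varphi_Y(w)-4\mu d\zeta=\varphi_Y(w)-\beta$.

**Step 3: two discriminators.** Fix $\xi\in B$. Let $h_0(a)=\mu\langle\delta_0,a\rangle$ and $h_1(a)=h_0(a)+g(a+\xi-\delta_0)$. Since $h_0^\varepsilon(x)=h_0(x)+\mu\|\delta_0\|_2^2$,

$$h_1^\varepsilon(x)-h_0^\varepsilon(x)=\tilde g(x+\xi).$$

Both $h_i$ are $K$-Lipschitz, where $K=\mu d+6\cdot4^b/(\gamma\omega)$. Both are bounded in absolute value by $3K$ on $[-1,2]^d$. By (2),

$$2^b\le2(4V_B/\beta)^{1/d}\le8(1+2A)/\beta,$$

so $K\le A^{O(1)}/\varepsilon$.

The functions $\mathrm{clip}(\frac12+h_i/(6K))$ are 1-Lipschitz, and the clipping is inactive on $N(x)$ for $x\in[0,1]^d$. The size count of A.4, now with $n=O(d\ln A)$, puts them in $H_S^{\rm Lip}$. By (1), Lemma 7.3 applies with $\Gamma=12K\,disc^H_{adv}+2\beta$.

Apply it in both orders and average. This gives

$$\frac{W^2}2\le2\Delta_B^2\le12K\kappa\,disc^H_{adv}+21\kappa\beta\le12K\kappa\,disc^H_{adv}+\frac{W^2}4.$$

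Therefore $disc^H_{adv}\ge W^2/(48K\kappa)\ge\varepsilon A^{-C}$. ∎

### A.6. Proof of Proposition 4.6

We first record a precision estimate. Order the non-input nodes of a network of size at most $S$, and let $e_i$ be the in-degree of node $i$. Then $\prod_i2(1+e_i)\le2^S$. By induction, all node values are at most $2^{S+1}$ in absolute value on inputs in $[-2,2]^d$.

Change the inputs and parameters by at most $\tau$, keeping them in $[-2,2]$. Let $E_i$ be the largest resulting change up to node $i$, with $E_0\le\tau$. The change at node $i$ is at most $2e_iE_{i-1}+(1+e_i)2^{S+1}\tau$. Hence

$$E_i+2^{S+1}\tau\le2(1+e_i)\big(E_{i-1}+2^{S+1}\tau\big),\qquad\text{so}\quad E_i\le2^{2S+2}\tau.\tag{A.5}$$

There are $S^{O(S)}$ architectures. Discretize the parameters using (A.5). The functions

$$x\mapsto\max_{a\in N(x)}|h(a)-h'(x)|,\qquad h,h'\in H_S,$$

then have a $\tau$-net in the supremum norm on $[0,1]^d$ of log-cardinality $O(S^2+S\ln(1/\tau))$. The net can be taken $[0,1]$-valued.

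Take $\tau=1/m$, and apply Hoeffding's inequality and a union bound in each domain. With probability at least $1-\eta$, all these functions have empirical means within $\mathcal E_m(S)/2$ of their expectations. The claim follows for every subclass. ∎

### A.7. Proof of Corollary 4.7

Use the coupling in (3) with $B=\varepsilon B_r$. Outside an event of probability at most $\Delta_B+\lambda_0$, we have $\|X-X'\|_r\le2\varepsilon$ and $f_P(X)=f_Q(X')$. An adversarial example within distance $\rho$ of $X'$ is then one within distance $\rho+2\varepsilon$ of $X$. Bound $\Delta_B$ by (5) and Proposition 4.6. ∎

### A.8. Proof of Theorem 5.1

Fix an admissible $\psi$. We apply Lemma 7.3 in dimension $d'$, with $B=\rho B_\infty$, to the $(2s,k)$-generated feature distributions. By (2), its factor $\kappa$ is at most $3+k+\ln(1/\beta)$.

Use the ramp tests of A.5, Step 1, with $\omega=\beta\rho/d'$ and the given $\gamma$. Since $\rho+\omega\le1$, (A.4) holds. For $\xi\in B$, the network $g(\cdot+\xi)$ has size at most $S$, by the count in A.4 with $n=O(k+\ln(1/\beta))$.

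Suppose $U=\psi(N(x))$ has diameter at most $\beta\omega$ and contains $u_0+\gamma B_\infty$. Then $\|u_0-\psi(x)\|_\infty+\gamma\le\beta\omega$. By (A.4) and the Lipschitz bound on $\varphi_Y$,

$$\Big|\max_{u\in U}g(u+\xi)-\varphi_Y(\psi(x)+\xi)\Big|\le\beta.$$

The remaining points $x$ contribute at most $\beta$ under each domain. So we may take $\Gamma=disc^{H_\psi}_{adv}(P,Q)+4\beta$.

Apply Lemma 7.3 in both orders, average, and use (3). Finally, every $H_\psi$ is a subclass of $H_{2S}$ on $\mathbb R^d$. Proposition 4.6 therefore applies to all $\psi$ simultaneously. ∎

### A.9. Proof of Example 4.1

The range $Y$ of $G$ has at most $2^{d/2}$ points, and distinct Boolean points are at distance $1$. This gives the bound on $W$.

By (A.5), rounding the inputs and parameters to $O(S+d)$ bits changes a network's output by at most $2^{-d}$. The rounded network can be evaluated by a polynomial-size circuit. A non-negligible clean discrepancy would thus give a distinguisher for $G$, by accepting with probability equal to the computed loss. The same holds after composing with a polynomial-size attack.

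Finally, apply Lemma 7.1 with $\Phi=G$ and $\gamma=1/(8d)$, and define $g$ as in (A.3). Part (ii) gives $g^\varepsilon=1$ on $Y$. By part (i), $g^\varepsilon(x)>0$ implies $\mathrm{dist}(x,Y)<1/2$. So $g^\varepsilon=\mathbb 1_Y$ on $\{0,1\}^d$. ∎

### A.10. Proof of Theorem 6.1

Choose $f:\{0,1\}^{d-1}\to\{0,1\}$ uniformly at random. Let $Q$ give mass $(1+\alpha)2^{-d}$ to each point $(z,f(z))$, and mass $(1-\alpha)2^{-d}$ to every other Boolean point. The total variation is $\alpha/2$, and the entropy difference is

$$\tfrac{1+\alpha}2\ln(1+\alpha)+\tfrac{1-\alpha}2\ln(1-\alpha)=\alpha^2/2+O(\alpha^4).$$

For a fixed $[0,1]$-valued function, the difference of its expectations is a sum of $2^{d-1}$ independent symmetric terms, each bounded by $2^{-d}$. Use the net from A.6 with $\tau=2^{-d}$, whose log-cardinality is $O(S^2)$. Hoeffding's inequality and a union bound give an $f$ for which AD is at most $CS2^{-d/2}$.

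For $\alpha=1$, $Q$ is the law of $(z,f(z))$ with $z$ uniform. We compute $f$ by bit extraction, as in [17,24]. Split $z=(i,l)$ into two parts with $O(2^{d/2})$ values each. By (A.1), choose $v_i\in[0,1]$ with $T^{2l}(v_i)\in I_{f(i,l)}$ for all $l$.

The network computes one-hot encodings of $i$ and $l$, and selects $v_i$ with one affine node. It iterates $T^2$ to obtain all the bits $\mathrm{clip}(3T^{2l'}(v_i)-1)$, and selects the bit with $l'=l$. Each stage has size $O(2^{d/2})$. ∎

### A.11. Proof of Theorem 6.2

Let $n=\lceil(\log_2d)^{2/c}\rceil$ and $w=\lceil2\log_2d\rceil$. Let $L$ be the largest power of two with $Lw(n+1)\le d$, so that $L\ge d/\mathrm{polylog}(d)$. Divide the coordinates into $L$ blocks, each with $w$ slots of $n+1$ bits, and set any remaining coordinates to zero.

For $0\le l<L$, define $X_l$ by filling the first $l$ blocks uniformly. Fill every other slot with an independent copy of $\sigma_n(U_n)$. Let $P$ and $Q$ be the laws of $X_l$ for a uniformly random even and odd $l$, respectively. Both are $(\mathrm{poly}(d),2d)$-generated.

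A uniform slot lies in the range of $\sigma_n$ with probability at most $1/2$. So, except with probability $L2^{-w}\le1/d$, exactly $l$ blocks of $X_l$ contain a slot outside that range. The parity of this count shows that $\Delta_B\ge1-2/d$.

Fix $h,h'\in H_S$ and let $F(x)=\max_{a\in N(x)}|h(a)-h'(x)|$. By (A.5), there is a polynomial-size circuit computing a value $A(x,\delta)\in\{0,1/d,\dots,1\}$, where $\delta$ ranges over an exponentially fine grid in $\varepsilon B_\infty$, such that $F'(x)=\max_\delta A(x,\delta)$ is within $2/d$ of $F(x)$ on $\{0,1\}^d$. The function

$$F'(x)=\frac1d\sum_{j=1}^d\mathbb 1\big[\exists\delta:\ A(x,\delta)\ge j/d\big]$$

is an average of nondeterministic circuits of polynomial size. For large $d$, their size is below $2^{n^c}\ge d^{\log_2d}$.

Put $\mu_l=\mathbb EF'(X_l)\in[0,1]$. Pass from $X_l$ to $X_{l+1}$ one slot at a time, applying (6) conditionally on all other slots. This gives

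$$\mu_{l+1}\le\mu_l+w2^{-n^c}\le\mu_l+1/d.$$

The total increase of the sequence $(\mu_l)$ is thus at most $1$, so its total decrease is at most $2$. Therefore

$$|\mathbb E_PF-\mathbb E_QF|\le\frac2L\sum_{l\text{ even}}|\mu_l-\mu_{l+1}|+\frac4d\le\frac6L+\frac4d.\qquad∎$$
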